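\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{The Shape of Monotone Surfaces under Gaussian Process Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projecting a Gaussian process onto the cone of monotone functions is a convenient way to model a response that increases with two exposures. We ask what the resulting random surfaces look like, and answer this for Mat\'ern processes of every smoothness $\nu$ on the unit square. For $\nu\le 1/2$ the surface is almost surely locally constant outside a set of zero area, and its gradient, unless zero, is a measure of Hausdorff dimension exactly $3/2+\nu$. For $\nu>1/2$ the surface is absolutely continuous, even when the process being projected is not differentiable. For $\nu\le 1$ almost every contour is a staircase with steps parallel to the axes, and the two partial derivatives are mutually singular. This threshold is also sharp. The conclusions hold for posterior draws at every sample size, whether it is the prior or the posterior that is projected.
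\end{abstract}

\maketitle

\section{Introduction}

When a risk is known to increase with each of two exposures, a Bayesian analysis needs a probability distribution on monotone surfaces. Lin \& Dunson (2014) obtain one by drawing a path from a Gaussian process, called the mother process, and replacing it by the closest monotone function. Their theory concerns the distance from a projected draw to the true function. It does not describe the draw itself, which matters as soon as one reports a marginal effect or a contour of equal risk. We ask where a projected surface increases, and in which directions.

For curves, the question has been studied through the inviscid Burgers equation, whose regular Lagrangian points are the points of increase of a monotone projection. Sinai (1992) showed that for Brownian motion with linear drift they form a set of Hausdorff dimension $1/2$. Molchan (2017) showed that for fractional Brownian motion the dimension is the Hurst index, so that the projection is a devil's staircase for every index below one. Balka \& Peres (2014) and Angel et al.\ (2018) bound the size of any set on which such a path is monotone. In two variables the Burgers equation leads to a convex envelope, which no longer gives the monotone projection.

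For surfaces, the regularity results we know of are deterministic. Schmid (2020) proves that the projection of a continuous function is continuous. \L asica et al.\ (2017) show that the related operation of anisotropic total variation denoising preserves continuity on rectangles, and maps step functions on rectangles to functions of the same kind. The Bayesian literature on projection deals mainly with contraction, testing and coverage (Chakraborty \& Ghosal, 2021; Wang \& Ghosal, 2023; Astfalck et al., 2026).

We find two effects that have no counterpart for curves: (1) the contours of a rough projected surface run parallel to the axes, even if the mother process is isotropic; (2) averaging along these contours gains half a derivative, so that the devil's staircase disappears at smoothness $1/2$ instead of $1$. The main difficulty is that the straight pieces of a contour are chosen by the whole path and interact at their ends. We handle this with deterministic inequalities that involve only integrals of the path along line segments.

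\section{Contours of the projection}

Let $Q=(0,1)^2$, with points $x=(s,t)$, and let $\mathcal M$ be the cone of square integrable functions on $Q$ that are nondecreasing in each argument. For a continuous function $w$ on $\mathbb R^2$, put
\begin{equation}\label{eq-proj}
F=P_w=\argmin_{f\in\mathcal M}\int_Q\{w(x)-f(x)\}^2dx .
\end{equation}
The minimizer has a version that is continuous on the closed square (Schmid, 2020), and we always use it. Its distributional derivatives $D_sF$ and $D_tF$ are finite nonnegative measures on $Q$. We call $DF=D_sF+D_tF$ the \emph{gradient measure}. Its support is the \emph{growth set} $\mathcal G$, which consists of the points of $Q$ near which $F$ is not constant.

An upper set is a subset of $Q$ whose indicator lies in $\mathcal M$. Let $\mathcal T$ be the set of nonincreasing maps from $(0,1)$ to $[0,1]$. Up to a null set, an upper set can be written both as $\{t>\tau(s)\}$ and as $\{s>\sigma(t)\}$ with $\tau,\sigma\in\mathcal T$. Its boundary in $Q$ is the rectifiable curve $\{\tau(s+)\le t\le\tau(s-)\}$. A \emph{contour} at level $c$ is the boundary in $Q$ of $\{F>c\}$ or of $\{F\ge c\}$. We write $\gamma_c$ for the first of these and $\sigma_c$ for the corresponding $\sigma$. The following facts are standard; see Robertson et al.\ (1988) and Appendix~A.
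\begin{itemize}
\item[(1)] Both $\{F>c\}$ and $\{F\ge c\}$ maximize $\int_A(w-c)$ among upper sets $A$.
\item[(2)] The growth set is the union of the contours, and $F=c$ on a contour at level $c$.
\item[(3)] For Borel sets $B\subset Q$, one has $D_sF(B)=\int_{\mathbb R}\int_0^1 1_B(\sigma_c(t),t)\,dt\,dc$.
\end{itemize}

The first lemma shows that a contour is straight wherever the projection has changed the path. Segments are always of positive length and include their endpoints in $Q$.

\begin{lemma}\label{lem-contact}
If $x$ lies on a contour, but on no horizontal or vertical segment of that contour, then $w(x)=F(x)$.
\end{lemma}

We now consider vertical segments; horizontal ones are symmetric. For an interval $I\subset[0,1]$ of length $|I|$, define
\begin{gather*}
X_I(s)=\int_Iw(s,t)\,dt,\qquad
M_I^{\pm}(s,r)=\pm\frac1r\int_0^r\{X_I(s\pm u)-X_I(s)\}\,du,\\
N_\epsilon(s,r)=\sup_{|u-s|\le r,\ |I|\le\epsilon}|X_I(u)-X_I(s)|,\qquad
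N(r)=\sup_{-1\le s\le2}N_1(s,r).
\end{gather*}
The next lemma bounds the rise of $F$ between two parallel segments by $N$, which can be far smaller than the modulus of continuity of $w$.

\begin{lemma}\label{lem-two}
\begin{itemize}
\item[(1)] Let $c<c'$, and suppose that $\sigma_c=s$ and $\sigma_{c'}=s'$ throughout an interval $I$. If $r>0$ and $s'-s\le r\le\min(s,1-s')$, then $(c'-c)|I|\le6N(3r)$.
\item[(2)] If $w$ is Lipschitz on $Q$, then so is $F$.
\end{itemize}
\end{lemma}

The last lemma restricts the positions of the segments. It says that $X_I$ must increase on average across a vertical segment, up to an error involving only short intervals.

\begin{lemma}\label{lem-second}
Suppose that a contour has $\tau(s+)=\alpha<\beta=\tau(s-)$ at some $s\in(0,1)$. Let $I=[a,b]\subset[0,1]$ with $|a-\alpha|<\epsilon$ and $|b-\beta|<\epsilon$. Then, for both signs and all sufficiently small $r>0$,
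\begin{equation}\label{eq-second}
M_I^\pm(s,r)\ge-4\sum_{k=0}^\infty N_\epsilon(s,2^{-k}r).
\end{equation}
\end{lemma}

\section{Sample paths of the projective Gaussian process}

\subsection{Model and notation}

From now on $w$ is a continuous, centered, stationary Gaussian process on $\mathbb R^2$. We assume that it has a spectral density $g$ satisfying
\begin{equation}\label{eq-spec}
C_0^{-1}\le(1+|\xi|^2)^{\nu+1}g(\xi)\le C_0\qquad(\xi\in\mathbb R^2)
\end{equation}
for some $\nu>0$ and $C_0<\infty$. This covers the Mat\'ern kernel of smoothness $\nu$ with any variance and any length scales. The exponential kernel has $\nu=1/2$ and Whittle's kernel has $\nu=1$.

Hausdorff dimension is denoted by $\dim$. We say that a measure has \emph{dimension $d$} if it is carried by a Borel set of dimension $d$ and vanishes on all Borel sets of smaller dimension. The surface $F$ is nonconstant with probability at least $1/2$, since it is nonconstant whenever $w$ has a larger integral over the right half of $Q$ than over the left half.

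\subsection{Draws from the prior}

For a rough mother process, the projected surface consists of countably many flat terraces.

\begin{theorem}\label{th-rough}
Let $0<\nu\le1/2$. Almost surely, either $F$ is constant or all of the following hold.
\begin{itemize}
\item[(1)] The growth set $\mathcal G$ has zero area.
\item[(2)] The gradient measure $DF$ has dimension $3/2+\nu$.
\item[(3)] One has $3/2+\nu\le\dim\mathcal G\le\max(3/2+\nu,\,2-\nu)$. In particular, $\dim\mathcal G=3/2+\nu$ when $1/4\le\nu\le1/2$.
\end{itemize}
\end{theorem}

Above $\nu=1/2$ the gradient measure has no singular part.

\begin{theorem}\label{th-ac}
Let $\nu>1/2$. Almost surely $DF$ is absolutely continuous with respect to Lebesgue measure. Hence $F$ belongs to the Sobolev space $W^{1,1}(Q)$, and $\mathcal G$ has positive area unless $F$ is constant.
\end{theorem}

The directions of increase have a different threshold.

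\begin{theorem}\label{th-stair}
Let $0<\nu\le1$. Almost surely the following hold.
\begin{itemize}
\item[(1)] For almost every $c$, the contour $\gamma_c$ is a countable union of horizontal and vertical segments, together with a set of zero length.
\item[(2)] The measures $D_sF$ and $D_tF$ are mutually singular.
\end{itemize}
If $\nu>1$, then both statements fail with positive probability.
\end{theorem}

The proofs, given in the appendices, run as follows. For $\nu\le1$ the level sets of $w$ are too irregular for a contour to follow them, so by Lemma~\ref{lem-contact} the gradient measure is carried by segments. Across a segment, the surface is governed by the processes $X_I$, which have smoothness
\[
H=\nu+1/2 .
\]
Lemma~\ref{lem-two} then bounds the dimension from below, and Lemma~\ref{lem-second} bounds it from above.

\begin{remark}
The gradient measure of a nonconstant draw thus has dimension $\min(2,3/2+\nu)$ for every $\nu>0$. For $\nu<1/4$ we have not determined the dimension of its support beyond the bounds in Theorem~\ref{th-rough}(3). Our arguments are planar, and we make no claim for three or more covariates.
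\end{remark}

\subsection{Draws from the posterior}

Lin \& Dunson (2014) give two procedures. In the first, $P_w$ enters the likelihood. In the second, $w$ enters the likelihood and its posterior draws are then projected. The following result applies to both, for any dominated sampling model.

\begin{corollary}\label{cor-post}
Suppose that, given its hyperparameters, the mother process is the sum of an infinitely differentiable mean and a process satisfying \eqref{eq-spec}, with $\nu$ fixed. For any data with positive and finite marginal likelihood, the almost sure statements of Theorems~\ref{th-rough}--\ref{th-stair} hold with posterior probability one. In particular, for almost every $x\in Q$:
\begin{itemize}
\item[(1)] if $\nu\le1/2$, the posterior probability that $F$ is constant near $x$ is one;
\item[(2)] if $\nu\le1$, the posterior probability that both partial derivatives of $F$ are positive at $x$ is zero.
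\end{itemize}
\end{corollary}

With Whittle's kernel or a rougher one, no amount of data makes a posterior draw show both exposures acting at a typical point, even if the true surface is $s+t$. This is compatible with consistency, since a fine staircase approximates a plane, but it means that effects should be reported as finite differences. The corollary does not concern the posterior mean, nor the squared exponential kernel used in the examples of Lin \& Dunson (2014).

\appendix

\section{Proofs for Section 2}

We first recall why properties (1)--(3) hold. The projection satisfies $\int(w-F)f\le0$ for all $f\in\mathcal M$. If $\phi$ is Lipschitz, then $F\pm\lambda\phi(F)\in\mathcal M$ for small $\lambda$, so $\int(w-F)\phi(F)=0$. By bounded convergence, $w-F$ integrates to zero over $\{F>c\}$ and over $\{F\ge c\}$. For any upper set $A$,
\[
\int_A(w-c)\le\int_A(F-c)\le\int_Q(F-c)_+,
\]
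with equality for these two sets. This gives (1). Property (2) follows from the continuity of $F$, and (3) from writing $F$ as a constant plus an integral over $c$ of the indicators of $\{s>\sigma_c(t)\}$.

\begin{proof}[Proof of Lemma~\ref{lem-contact}]
Write $x=(s,t)$ and $c=F(x)$. By assumption $\tau$ is continuous at $s$, with $\tau(s)=t$ and $\tau(u)<t$ for $u>s$. Replacing $\tau$ on $(s,s+r)$ by the constant $\tau(s+r)$ adds a region of positive area to the upper set. Replacing it by the constant $t$ removes a region of positive area. By property (1), the integral of $w-c$ is nonpositive over the first region and nonnegative over the second. Both regions shrink to $x$ as $r\to0$, so $w(x)=c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-two}]
Comparing two level sets is a familiar device in total variation denoising (Caselles et al., 2011). Here we push them apart by the same amount in each row. Let $c<c'$ and write $\sigma=\sigma_c\le\sigma'=\sigma_{c'}$. Suppose that $\eta\ge0$ is a function of $t$ such that $\sigma-\eta$ and $\sigma'+\eta$ belong to $\mathcal T$, and put
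\[
U=\{(u,t):\sigma(t)-\eta(t)<u<\sigma(t)\},\qquad
U'=\{(u,t):\sigma'(t)<u<\sigma'(t)+\eta(t)\}.
\]
Property (1) gives $\int_U(w-c)\le0\le\int_{U'}(w-c')$. Therefore
\begin{equation}\label{eq-exchange}
(c'-c)\int_0^1\eta(t)\,dt\le\int_{U'}w-\int_Uw .
\end{equation}

For part (1), let $a=s-r$, $b=s'+r$ and $\eta=\{\min(\sigma-a,b-\sigma')\}_+$. This choice is allowed, because $0\le a<b\le1$ and
\[
\sigma-\eta=\min\{\sigma,\max(a,\sigma+\sigma'-b)\},\qquad
\sigma'+\eta=\max\{\sigma',\min(b,\sigma+\sigma'-a)\}.
\]
The horizontal sections of $U$ and $U'$ have equal lengths. The right side of \eqref{eq-exchange} is thus unchanged if $w(u,t)$ is replaced by $w(u,t)-w(a,t)$. Both sets lie in the strip $a<u<b$, of width at most $3r$, and their vertical sections are intervals. Integrating first over $t$ bounds the right side by $6rN(3r)$. Since $\eta=r$ on $I$, the left side is at least $(c'-c)r|I|$.

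For part (2), let $K$ be the Lipschitz constant of $w$. Suppose that $F(v,t)-F(u,t)>K\delta$ for two points of $Q$ with $0<v-u<\delta$. Choose $F(u,t)<c<c'<F(v,t)$ with $c'-c>K\delta$, and take $\eta=\min\{(\delta-\sigma'+\sigma)_+,\sigma,1-\sigma'\}$. Then
\[
\sigma-\eta=\max\{\min(\sigma,\sigma'-\delta),0,\sigma+\sigma'-1\},\qquad
\sigma'+\eta=\min\{\max(\sigma',\sigma+\delta),\sigma+\sigma',1\}
\]
belong to $\mathcal T$. By continuity of $F$ we have $u\le\sigma\le\sigma'\le v$ near $t$, so $\int\eta>0$. Each nonempty horizontal section of $U'$ is the translate of that of $U$ by $\sigma'-\sigma+\eta\le\delta$. Hence \eqref{eq-exchange} gives $c'-c\le K\delta$, a contradiction. The other coordinate is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-second}]
Let $c$ be the level of the contour and put $V_u(t)=\int_a^t\{w(u,v)-c\}\,dv$. By property (1), $\tau$ minimizes $\int_0^1V_u\{\tau(u)\}\,du$ over $\mathcal T$. Take $r$ so small that $s+r<1$ and $|\tau-a|\le\epsilon$ on $(s,s+r)$. For $u$ in this interval,
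\begin{equation}\label{eq-freeze}
|V_u(t)-V_s(t)|\le N_\epsilon(s,r)\qquad\text{whenever }t\in[0,1],\ |t-a|\le\epsilon .
\end{equation}
Let $\bar V(r)$ be the average of $V_s\{\tau(u)\}$ over $u\in(s,s+r)$. It tends to $V_s(\alpha)$ as $r\to0$.

First replace $\tau(u)$ on $(s,s+r)$ by $\tau\{(u+s+r)/2\}$. The new function lies in $\mathcal T$, and the corresponding average is $2\bar V(r)-\bar V(r/2)$. Minimality and \eqref{eq-freeze} give $\bar V(r)\ge\bar V(r/2)-2N_\epsilon(s,r)$. Iterating,
\begin{equation}\label{eq-chain}
\bar V(r)\ge V_s(\alpha)-2\sum_{k\ge0}N_\epsilon(s,2^{-k}r).
\end{equation}
Next replace $\tau$ on $[s,s+r)$ by the constant $\beta$. This gives
\begin{equation}\label{eq-slide}
\frac1r\int_s^{s+r}V_u(\beta)\,du\ge\bar V(r)-N_\epsilon(s,r).
\end{equation}
Letting $r\to0$ shows that $V_s(\beta)-V_s(\alpha)\ge0$.

The transformation $w(s,t)\mapsto-w(1-s,1-t)$, $c\mapsto-c$ maps contours to contours. It reverses the sign of $V_s(\beta)-V_s(\alpha)$ and interchanges $M^+$ and $M^-$. Hence $V_s(\beta)=V_s(\alpha)$, and it suffices to treat $M^+$. Since $|b-\beta|<\epsilon$, the left side of \eqref{eq-slide} is at most $V_s(\beta)+M_I^+(s,r)+N_\epsilon(s,r)$. Combining this with \eqref{eq-chain} proves \eqref{eq-second}.
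\end{proof}

\section{Gaussian estimates}

Below, $C$ denotes positive constants depending only on $g$ and $\nu$. Constants $K$, and those implied by $O(\cdot)$, may also depend on other fixed parameters or on the path, but not on the scale. We use Dudley's entropy bound, Borell's inequality, Kolmogorov's continuity criterion and the Cameron--Martin formula (Bogachev, 1998; Adler \& Taylor, 2007). By \eqref{eq-spec}, the reproducing kernel Hilbert space $\mathbb H$ of $w$ is $W^{\nu+1,2}(\mathbb R^2)$, with an equivalent norm.

Put $\rho_a(r)=r^a$ for $0<a<1$ and $\rho_1(r)=r\log^{1/2}(e/r)$. Then $\rho_a(\lambda r)\le C\lambda^{a/2}\rho_a(r)$ for $\lambda,r\in(0,1]$. Let
\[
J_a(r,r')=\int_0^\infty\min(1,rz)\min(1,r'z)(1+z)^{-2a-1}dz .
\]
For $0<r'\le r\le1$ and some $\kappa=\kappa(a)>0$,
\begin{equation}\label{eq-J}
J_a(r,r')\le K(rr')^a(r'/r)^\kappa\quad(a<1),\qquad J_1(r,r')\le Krr'\log(e/r).
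\end{equation}
For the first bound use $\min(1,r'z)\le(r'z)^{a+\kappa}$ with $\kappa<\min(a,1-a)$, and for the second use $\min(1,r'z)\le r'z$. The spectral representation gives
\begin{align}
|\cov\{w(x)-w(y),w(x')-w(y')\}|&\le CJ_\nu(|x-y|,|x'-y'|),\label{eq-covw}\\
|\cov\{X_I(u)-X_I(v),X_{I'}(u')-X_{I'}(v')\}|&\le C(|I||I'|)^{1/2}J_H(|u-v|,|u'-v'|).\label{eq-covX}
\end{align}
To obtain \eqref{eq-covX}, bound $g(\xi)$ by $C(1+|\xi_1|)^{-2H-1}$, and apply the Cauchy--Schwarz inequality and Plancherel's identity in $\xi_2$. If $\nu\le1$ and $|x-y|=r\le1$, integrating only over $|\xi|\le1/r$ gives
\begin{equation}\label{eq-low}
\var\{w(x)-w(y)\}\ge\rho_\nu(r)^2/C .
\end{equation}
Let $\omega(x,r)$ be the oscillation of $w$ on the disc $B(x,r)$.

\begin{lemma}\label{lem-moment}
Let $r,\epsilon\in(0,1]$.
\begin{itemize}
\item[(1)] If $\nu\le1$, then $E\,\omega(x,r)^2\le C\rho_\nu(r)^2$.
\item[(2)] If $\nu\le1/2$, then $E\,N_\epsilon(s,r)^2\le C\epsilon^{1/2}\rho_H(r)^2$, and almost surely $N(r)=O(r^a)$ for every $a<H$.
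\item[(3)] If $\nu>1/2$, then almost surely $N(r)=O(r)$. If $\nu>1$, then $w$ is almost surely continuously differentiable.
\end{itemize}
\end{lemma}

\begin{proof}
Divide the Gaussian variables defining $\omega(x,r)$ by $\rho_\nu(r)$, and those defining $N_\epsilon(s,r)$ by $\rho_H(r)$. By \eqref{eq-J}--\eqref{eq-covX}, each family is covered by $(C/\delta)^C$ balls of radius $\delta\le1$ in mean square. Both families contain zero, and their diameters are at most $C$ and $C\epsilon^{1/2}$ respectively. The bounds of Dudley and Borell give the two second moment estimates, and corresponding estimates for all higher moments. Kolmogorov's criterion, applied to the $C[0,1]$-valued process $u\mapsto(X_{[0,b]}(u))_{0\le b\le1}$, completes (2).

If $\nu>1/2$, then $\xi_1^2(1+|\xi_1|)^{-2H-1}$ is integrable, so $X_{[0,b]}(u)$ has a mean square derivative $\dot X(u,b)$ in $u$. For $0<\theta<\min(2,2\nu-1)$, the calculation behind \eqref{eq-covX} gives
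\[
E\{\dot X(u,b)-\dot X(u',b')\}^2\le K(|u-u'|^\theta+|b-b'|).
\]
Thus $\dot X$ has a continuous version, which is bounded on compact sets. Its integrals in $u$ are the increments of $X_{[0,b]}$, so $N(r)=O(r)$. For $\nu>1$ the same argument applies to the mean square gradient of $w$.
\end{proof}

\begin{lemma}\label{lem-conc}
Let $\mathcal F_1,\ldots,\mathcal F_n$ be separable families of jointly Gaussian centered variables, and put $Y_k=\sup_{G\in\mathcal F_k}|G|$. Suppose that $EY_k^2\le v$, and that $|\cov(G,G')|\le v2^{-\kappa|j-k|}$ for $G\in\mathcal F_j$ and $G'\in\mathcal F_k$. Then, with $K$ depending only on $\kappa>0$,
\[
\pr\Big(\sum_kY_k^2\ge zn\Big)\le\exp\{-zn/(Kv)\}\qquad(z\ge4v).
\]
\end{lemma}

\begin{proof}
The variable $(\sum Y_k^2)^{1/2}$ is the supremum of $\sum\lambda_kG_k$ over unit vectors $\lambda$ and $G_k\in\mathcal F_k$. Its mean is at most $(vn)^{1/2}\le(zn)^{1/2}/2$. Each of these sums has variance at most $v\sum_{j\in\mathbb Z}2^{-\kappa|j|}$. Apply Borell's inequality.
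\end{proof}

The next proof is a multiscale form of the counting argument of Dvoretzky et al.\ (1961) for nowhere differentiability.

\begin{lemma}\label{lem-unrect}
Let $\nu\le1$. Almost surely, for almost every $c$, the set $\{w=c\}$ meets every rectifiable curve in $Q$ in zero length.
\end{lemma}

\begin{proof}
Let $r_j=2^{-j}$ if $\nu<1$ and $r_j=\exp(1-4^j)$ if $\nu=1$. In both cases $\rho_\nu(r_j)\le2^jr_j$. Let $\eta\in(0,1/4)$ be a constant to be chosen. For a unit vector $\mathbf e$ and an integer $m$, let $Z(\mathbf e,m)$ be the set of $x\in Q$ such that $B(x+r_j\mathbf e,\eta r_j)$ meets $\{w=w(x)\}$ for all $j>m$.

Parametrize a rectifiable curve by arc length. Almost every parameter at which $w=c$ is a density point of the set of such parameters, and the curve has a unit derivative $\mathbf e'$ there. At the corresponding point $x$, the distance from $x+r\mathbf e'$ to $\{w=c\}$ is $o(r)$. So $x\in Z(\mathbf e,m)$ for some $m$ and some $\mathbf e$ in a fixed countable dense set. It is therefore enough to fix $\mathbf e$ and $m$, and show that almost surely $Z(\mathbf e,m)\cap\{w=c\}$ has zero length for almost every $c$.

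For $n\ge m$, cover $Q$ by $O(r_{2n}^{-2})$ discs $B(y,\eta r_{2n})$. For $n<j\le2n$ put
\[
\Delta_j=\frac{w(y+r_j\mathbf e)-w(y)}{\rho_\nu(r_j)},\qquad
Y_j=\frac{\omega(y,2\eta r_j)+\omega(y+r_j\mathbf e,2\eta r_j)}{\rho_\nu(r_j)} .
\]
Call the disc bad if $|\Delta_j|\le Y_j$ for all these $j$. Every disc that meets $Z(\mathbf e,m)$ is bad.

By \eqref{eq-J} and \eqref{eq-covw}, $|\cov(\Delta_j,\Delta_k)|\le C2^{-\kappa|j-k|}$, where $\kappa=1$ if $\nu=1$. The eigenvalues $\lambda_i$ of this covariance matrix are thus bounded by a constant $\bar\lambda$, while $\sum\lambda_i\ge n/C$ by \eqref{eq-low}. Markov's inequality for $\exp\{-\sum\Delta_j^2/(2z)\}$ and concavity of the logarithm give
\[
\pr\Big(\sum_j\Delta_j^2\le zn\Big)\le e^{n/2}\prod_i(1+\lambda_i/z)^{-1/2}
\le e^{n/2}(1+\bar\lambda/z)^{-n/(2C\bar\lambda)} .
\]
Fix $z>0$ so small that this is at most $100^{-n}$. By \eqref{eq-J}, \eqref{eq-covw} and Lemma~\ref{lem-moment}(1), the $Y_j$ satisfy the assumptions of Lemma~\ref{lem-conc} with $v=C\eta^\nu$. Fix $\eta$ so small that $\pr(\sum Y_j^2\ge zn)\le100^{-n}$. Neither choice depends on $\mathbf e$ or $m$. A disc is now bad with probability at most $2\cdot100^{-n}$.

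Let $\Lambda_n(c)$ be the sum of the diameters of the bad discs that meet $\{w=c\}$. A disc meets $\{w=c\}$ only for $c$ in an interval of length $\omega(y,\eta r_{2n})$. By the Cauchy--Schwarz inequality,
\[
E\int\Lambda_n(c)\,dc\le Kr_{2n}^{-1}\rho_\nu(r_{2n})10^{-n}\le K(4/10)^n .
\]
This is summable. Hence almost surely $\Lambda_n(c)\to0$ for almost every $c$, as required.
\end{proof}

The following is a planar analogue of the restriction bounds of Balka \& Peres (2014) and Angel et al.\ (2018). The reduction to a H\"older condition follows the former, and the moment calculation is the usual one based on local nondeterminism (Pitt, 1978).

\begin{lemma}\label{lem-dimcontact}
If $\nu\le1/2$, then almost surely $\dim\{x\in Q:w(x)=F(x)\}\le2-\nu$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,\nu)$. We claim that almost surely the following holds for all small dyadic $\ell$: for every $c$ and every dyadic square of side $r\ge\ell$ in $[0,1]^2$, at most $\ell^{-2\epsilon}(r/\ell)^{2-\nu}$ of its dyadic subsquares of side $\ell$ contain a point at which $|w-c|\le\ell^\nu$.

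The path is bounded and H\"older continuous of order $\nu-\epsilon/2$ on the square. So it suffices to take $c\in\ell\mathbb Z$ with $|c|\le1/\ell$, and to bound the number $R$ of lower left corners $y$ of subsquares with $|w(y)-c|\le\ell^{\nu-\epsilon}$. A smooth bump of height one supported in $B(y,d)$, with $d\le2$, has $\mathbb H$-norm at most $Cd^{-\nu}$. By the reproducing property, the conditional standard deviation of $w(y)$ given values at distance at least $d$ from $y$ is therefore at least $d^\nu/C$.

Given the values at fewer than $q$ corners, a corner at distance $d>0$ from them is thus counted with conditional probability at most $C\ell^{\nu-\epsilon}d^{-\nu}$. Summing over all corners, including the given ones, yields at most $K\ell^{-\epsilon}(r/\ell)^{2-\nu}$, where $K$ depends on $q$. Successive conditioning gives
\[
ER^q\le\{K\ell^{-\epsilon}(r/\ell)^{2-\nu}\}^q .
\]
There are $O(\ell^{-4})$ choices of square and level. The claim follows from Markov's inequality with $q>5/\epsilon$ and the Borel--Cantelli lemma.

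Now fix $a\in(\nu,1)$. The oscillations of $F$ over the dyadic squares of side $r$ telescope along diagonals, so their sum is $O(1/r)$. Call a square steep if its oscillation exceeds $r^a$. There are $O(r^{-1-a})$ steep squares of side $r$. The points lying in infinitely many steep squares therefore form a set of dimension at most $1+a$.

For the other points, let $r_j=2^{-n_j}$, where $n_0$ is large and $n_{j+1}=\lfloor an_j/\nu\rfloor$. Then $r_j^a\le r_{j+1}^\nu$, and $n_0+\cdots+n_j\le Kn_j$ with $K$ independent of $\epsilon$. By the claim, a square of side $r_j$ that is not steep has at most $r_{j+1}^{-2\epsilon}(r_j/r_{j+1})^{2-\nu}$ subsquares of side $r_{j+1}$ meeting $\{w=F\}$, once $j$ is large. Multiplying these bounds, the points of $\{w=F\}$ that lie in no steep square beyond a given generation are covered by $O(r_j^{-(2-\nu)-2K\epsilon})$ squares of side $r_j$. Letting $\epsilon\to0$ and then $a\to\nu$ gives $\dim\{w=F\}\le\max(2-\nu,1+\nu)=2-\nu$.
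\end{proof}

Let $S$ be the set of $s\in(0,1)$ such that some contour contains a vertical segment with abscissa $s$. In the next proof, counting points through the increments they force is an idea of Molchan (2017). Absorbing a drift by the Cameron--Martin formula and H\"older's inequality follows Aurzada \& Dereich (2013), although here the drift depends on the path.

\begin{lemma}\label{lem-columns}
If $\nu<1/2$, then almost surely $\dim S\le H$. If $\nu=1/2$, then almost surely $S$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
For $m\ge1$, let $S(I,\epsilon,m)$ be the set of $s\in[0,1]$ that satisfy \eqref{eq-second} for all $r\le2^{-m}$. Both sides of \eqref{eq-second} are almost surely continuous in $(s,r)$, so this condition is jointly measurable in $s$ and $w$. Fix $L>0$. It is enough to treat segments longer than $L$. By Lemma~\ref{lem-second}, for every $\epsilon>0$ their abscissae lie in
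\[
S_\epsilon=\bigcup_{I,m}S(I,\epsilon,m),
\]
where $I$ runs over the intervals with rational endpoints and $|I|\ge L$.

\emph{The case $\nu<1/2$.} Fix $\delta\in(0,1/2)$. We shall choose $\epsilon$, independently of $I$ and $m$, so that $\dim S(I,\epsilon,m)\le H+C\delta$ almost surely. Letting $\delta\to0$ then proves the assertion.

\emph{Step 1: discretization.} Let $n$ be large and $\ell=2^{-(1-\delta)n}$. For $y\in[0,1]$ and $1\le k\le n$, put $Y_k=(20/L)2^{kH}N_\epsilon(y,2^{-k})$. Let $A_y$ be the event that, for both signs,
\[
M_I^\pm(y,r)\ge-\frac L5\sum_{k\le n,\ 2^kr\ge1/2}2^{-kH}Y_k-\frac L{10}\ell^H
\qquad(\ell\le r\le2^{-m}).
\]
Suppose that $s\in S(I,\epsilon,m)$ and $|s-y|\le2^{-n}$. If $2^{-j-1}<r\le2^{-j}$, the sum in \eqref{eq-second} is at most $\sum_{k\ge j}N_\epsilon(s,2^{-k})$. Moving from $s$ to $y$ changes $M_I^\pm$, and each term of this sum, by at most $2N(2^{-n})$. Take $(1-\delta)H<a<H$. By Lemma~\ref{lem-moment}(2), the changes for $k\le n$ and the terms with $k>n$ together contribute $O(n2^{-na})=o(\ell^H)$. Hence almost surely, for all large $n$, every point of $S(I,\epsilon,m)$ is within $2^{-n}$ of some $y\in2^{-n}\mathbb Z\cap[0,1]$ for which $A_y$ occurs.

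\emph{Step 2: a rare event.} Let $A_y'$ be the event that $M_I^\pm(y,r)\ge L\ell^H/10$ for both signs and all $r\in[\ell,2^{-m}]$. If $A_y'$ and $A_{y+r}'$ both occur for such an $r$, then
\[
X_I(y+r)-X_I(y)=M_I^+(y,r)+M_I^-(y+r,r)\ge L\ell^H/5 .
\]
Thus $A'_y$ occurs for at most $1+10L^{-1}\ell^{-H}\sup_{[0,1]}|X_I|$ of the points $y\in\ell\mathbb Z\cap[0,2^{-m}]$. Taking expectations and using stationarity,
\begin{equation}\label{eq-rare}
\pr(A_y')\le K\ell^{1-H}.
\end{equation}

\emph{Step 3: a shift from $A_y$ to $A_y'$.} For $z\in[0,\infty)^n$ define
\[
f_z(u)=\ell^H\arctan\{(u-y)/\ell\}+\sum_{k=1}^nz_k2^{-kH}\arctan\{2^k(u-y)\}.
\]
Let $h_z(u,t)=f_z(u)\chi(u)\chi(t)$, where $\chi$ is a fixed smooth function of compact support that equals one on $[-1,2]$. The average of $\arctan$ over $[0,b]$ exceeds $1/5$ when $b\ge1/2$. So if $w\in A_y$ and $z_k\ge Y_k(w)$ for all $k$, then $w+h_z\in A_y'$.

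The derivative of $2^{-kH}\arctan(2^ku)$ has Fourier transform $\pi2^{-kH}\exp(-2^{-k}|\xi|)$. Since $2H=2\nu+1$, the inner product of the $j$th and $k$th derivatives in $W^{\nu,2}(\mathbb R)$ is at most $C2^{-H|j-k|}$. The first term of $f_z$ is bounded in the same way. Therefore
\begin{equation}\label{eq-norm}
\|h_z\|_{\mathbb H}^2\le C\big(\|f_z\|_\infty^2+\|f_z'\|_{W^{\nu,2}}^2\big)\le C(1+|z|^2).
\end{equation}

\emph{Step 4: few shifts suffice.} By \eqref{eq-J}, \eqref{eq-covX} and Lemma~\ref{lem-moment}(2), the $Y_k$ satisfy the assumptions of Lemma~\ref{lem-conc} with $v=C\epsilon^{1/2}/L^2$. Choose $\epsilon$ so that $\pr(\sum Y_k^2\ge\delta^4n)\le2^{-n}$.

Outside this event, put $q_k=\lfloor Y_k/\delta\rfloor$ and $z_k=\delta(1+q_k)\ge Y_k$. Then $\sum q_k\le\sum q_k^2\le\delta^2n$ and $|z|^2\le4\delta^2n$. The sum of $\delta^{q_1+\cdots+q_n}$ over all vectors of nonnegative integers is $(1-\delta)^{-n}$. Hence the number of possible $z$ is at most $\delta^{-\delta^2n}(1-\delta)^{-n}\le e^{3\delta n}$. For each of them, the Cameron--Martin formula and H\"older's inequality give
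\[
\pr(w+h_z\in A_y')\le\pr(A_y')^{1-\delta}\exp\{\|h_z\|_{\mathbb H}^2/(2\delta)\}
\le K\ell^{(1-H)(1-\delta)}e^{C\delta n},
\]
by \eqref{eq-rare} and \eqref{eq-norm}. Summing over $z$, we find that $\pr(A_y)\le K2^{-n(1-H-C\delta)}$. The cover in Step 1 thus has expected size at most $K2^{n(H+C\delta)}$. By Fatou's lemma, $\dim S(I,\epsilon,m)\le H+C\delta$ almost surely.

\emph{The case $\nu=1/2$.} Fix $s$. The variance of $M_I^+(s,r)$ is
\[
\int\Big|\frac{e^{ir\xi_1}-1}{ir\xi_1}-1\Big|^2\,|\widehat{1_I}(\xi_2)|^2g(\xi)\,d\xi .
\]
The region $|\xi_1|\le1/r$, $|\xi_2|\le1$ contributes at least $L^2\rho_1(r)^2/C$. On the other hand, the covariance of $M_I^+(s,r)$ with any $w(x)$ is $O(r)$, because $|\xi_1|\,|\widehat{1_I}(\xi_2)|\,g(\xi)$ is integrable. Let $G_{I,r}$ be $M_I^+(s,r)$ divided by its standard deviation. Its covariance with each $w(x)$ then tends to zero as $r\to0$. Approximating by events that depend on finitely many values of $w$, we get
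\[
\pr(A\cap\{G_{I,r}\le-1\})\to\Phi(-1)\pr(A)
\]
for every event $A$ determined by $w$, where $\Phi$ is the standard normal distribution function.

Split $\{s\in S_\epsilon\}$ into disjoint events $A_{I,m}\subset\{s\in S(I,\epsilon,m)\}$. On $A_{I,m}\cap\{G_{I,r}\le-1\}$ with $r\le2^{-m}$, inequality \eqref{eq-second} forces
\[
\sum_{k\ge0}N_\epsilon(s,2^{-k}r)\ge L\rho_1(r)/C .
\]
This last event does not depend on $I$ or $m$. By Lemma~\ref{lem-moment}(2) and Markov's inequality, its probability is at most $C\epsilon^{1/4}/L$. Sum over finitely many pairs $(I,m)$, let $r\to0$, and then exhaust the pairs. The result is $\Phi(-1)\pr(s\in S_\epsilon)\le C\epsilon^{1/4}/L$. Hence $s$ lies in $\bigcap_{j\ge1}S_{1/j}$ with probability zero, and Fubini's theorem completes the proof.
\end{proof}

\section{Proofs for Section 3}

Assumption \eqref{eq-spec} is symmetric in the two coordinates. Every statement about vertical segments therefore has a counterpart for horizontal ones.

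\begin{proof}[Proof of Theorem~\ref{th-stair}]
Let $\nu\le1$. A contour has countably many maximal horizontal and vertical segments. By Lemma~\ref{lem-contact}, the rest of $\gamma_c$ lies in $\{w=c\}$. By Lemma~\ref{lem-unrect}, this remainder has zero length for almost every $c$. This proves (1).

Fix such a $c$. The remainder, the horizontal segments and the endpoints of the maximal vertical segments project to a null set on the $t$-axis. So for almost every $t$ with $0<\sigma_c(t)<1$, the point $(\sigma_c(t),t)$ is interior to a vertical segment of $\gamma_c$. By property (3) in Section 2, $D_sF$ is carried by the Borel set of points $(s,t)$ such that $F(s,\cdot)$ is constant near $t$. This set is null for $D_tF$, which is the integral over $s$ of the Stieltjes measures of $F(s,\cdot)$. This proves (2).

Let $\nu>1$. Then $w$ is a Gaussian element of $C^1([0,1]^2)$. Its support contains the function $s+t$, which is the restriction of an element of $\mathbb H$. So with positive probability both partial derivatives of $w$ are positive throughout the square. In that case $F=w$, and (1) and (2) both fail.
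\end{proof}

\begin{proof}[Proof of Theorems~\ref{th-rough} and \ref{th-ac}]
If $\nu>1$, then $F$ is Lipschitz by Lemmas~\ref{lem-moment}(3) and \ref{lem-two}(2), and Theorem~\ref{th-ac} follows. Assume from now on that $\nu\le1$.

For a closed interval $I\subset(0,1)$ with distinct rational endpoints and an integer $m\ge2$, consider the Borel set of levels $c$ such that $\sigma_c$ takes a constant value $s_c\in[1/m,1-1/m]$ on $I$. Let $\lambda_{I,m}$ be the image of Lebesgue measure on this set under $c\mapsto s_c$. It is carried by $S$, and Lemma~\ref{lem-two}(1) gives
\begin{equation}\label{eq-frostman}
\lambda_{I,m}([u,u+r])\le6N(3r)/|I|\qquad(u\in\mathbb R,\ 0<r\le1/m).
\end{equation}
We have just seen that $\sigma_c$ is constant near $t$ for almost every $(c,t)$ with $0<\sigma_c(t)<1$. Property (3) in Section 2 therefore yields
\begin{equation}\label{eq-dom}
D_sF\le\sum_{I,m}\lambda_{I,m}(ds)\,1_I(t)\,dt .
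\end{equation}

If $\nu>1/2$, then $N(r)=O(r)$ by Lemma~\ref{lem-moment}(3), so each $\lambda_{I,m}$ has a bounded density. By \eqref{eq-dom}, $D_sF$ is absolutely continuous, and by symmetry so is $D_tF$. This proves Theorem~\ref{th-ac}.

Let $\nu\le1/2$ and $a<H$. By \eqref{eq-frostman} and Lemma~\ref{lem-moment}(2), each measure on the right of \eqref{eq-dom} gives mass $O(r^{1+a})$ to sets of diameter $r$. It therefore vanishes on Borel sets of dimension less than $1+a$. Letting $a\to H$ and using symmetry, $DF$ vanishes on all Borel sets of dimension less than $1+H=3/2+\nu$.

Let $S'$ be the counterpart of $S$ for horizontal segments, and put
\[
\mathcal S=(S\times[0,1])\cup([0,1]\times S').
\]
By Lemma~\ref{lem-columns}, $\mathcal S$ has zero area and dimension at most $1+H$, the latter being trivial when $\nu=1/2$. By \eqref{eq-dom} and its counterpart, $DF$ is carried by $\mathcal S$, and hence by a Borel set of the same dimension. If $F$ is not constant then $DF\ne0$, and part (2) follows.

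Finally, Lemma~\ref{lem-contact} shows that $\mathcal G\subset\mathcal S\cup\{w=F\}$. With Lemma~\ref{lem-dimcontact}, this gives part (1) and the upper bound in part (3). The lower bound in (3) follows from (2), because $\mathcal G$ carries $DF$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-post}]
On the square, the mean agrees with an element of $\mathbb H$, so it does not change the null sets of the process. The almost sure statements thus hold for each value of the hyperparameters, and hence under the marginal prior of $w$. In both procedures, Bayes' formula gives the posterior of $w$ a density with respect to this prior. The statements therefore hold with posterior probability one.

The pointwise partial derivatives of $F$ exist almost everywhere and are the densities of the absolutely continuous parts of $D_sF$ and $D_tF$. When these measures are mutually singular, the product of the densities vanishes almost everywhere. Statements (1) and (2) now follow from Theorems~\ref{th-rough}(1) and \ref{th-stair}(2) by Fubini's theorem.
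\end{proof}

\end{document}
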